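# POPULATION MODEL-BASED OPTIMIZATION WITH GENERAL NOISE SCHEDULES: CONVERGENCE UNDER A DINI CONDITION AND EXACT ERROR ORDER UNDER POWER GROWTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Population model-based optimization alternately reweights and perturbs a distribution over sampling models. Its existing explicit convergence condition requires geometrically decaying noise and gives no rate. We analyze general, possibly non-monotone, noise levels $\delta_k$. We assume symmetric log-concave noise with independent coordinates, a unique interior optimal parameter covered by the prior, and observations bounded away from the optimal value.

If the observations are eventually constant and the expected weight is Dini continuous near the optimal parameter, the posterior concentrates there if and only if $\delta_k\to0$. Continuity alone is not enough. Suppose instead that the expected optimality gap of a model grows like the $p$-th power of its distance to the optimal parameter, and that the noise is eventually small. Under mild conditions on the weight function and a second moment, the error at iteration $k$ is then of exact order

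$$\min_{1\le \ell\le k}\Big\{\ell^{-1}+\big(\delta_{k-\ell+1}^2+\dots+\delta_k^2\big)^{p/2}\Big\}.$$

The same two-sided bound holds with high probability for the sequential Monte Carlo implementation with polynomially many samples.

## 1 INTRODUCTION

We study the maximization of a function that may be multimodal, nonsmooth, and available only through evaluations. Model-based methods, such as the cross-entropy method (Rubinstein and Kroese 2004) and model reference adaptive search (Hu et al. 2007), repeatedly sample from one parametric model and refit it. Chen and Zhou (2013; see also 2015) introduced population model-based optimization (PMO), which maintains a posterior distribution over models. Their sequential Monte Carlo algorithm, PMO-SMC, keeps the population diverse by adding artificial noise to the parameters, following Liu and West (2001).

Chen and Zhou (2013) state two convergence theorems for the infinite-population recursion. The first assumes that the effect of the perturbation or projection step on the iterates is summable, which is a condition on the unknown iterates. The second gives an explicit condition: the noise is uniform and decays geometrically, with ratio below $\varphi(0)/\varphi(H^u-y_K)$. Here $\varphi$ is the weight function, $H^u$ bounds the objective, and $y_K$ is the final observation. This condition cannot hold when $\varphi(0)=0$, as in their experiments. Neither theorem gives a rate or covers a finite population.

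The closest later results concern the same type of recursion in statistics, where it underlies iterated filtering (Ionides et al. 2015). Gerber and Douc (2022) prove consistency for polynomially decaying noise by inserting Student-$t$ moves at prescribed times, and study rates numerically. Chen et al. (2024) prove consistency for Gaussian noise of size $o(1/k)$, and for slower schedules with Student-$t$ moves. Both papers allow random data, which we do not. For particle approximations, Del Moral and Gerber (2026) develop long-time bounds, and Borghi (2026) proves finite-horizon bounds at a fixed noise level. We are not aware of an earlier result giving the order of the optimization error for a general noise schedule.

Under the assumptions of section 3, our contributions are:

1. a necessary and sufficient condition, $\delta_k\to0$, for concentration when the expected weight is Dini continuous, and a counterexample when it is only continuous;
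2. matching upper and lower error bounds for every eventually small schedule under power growth, with no smoothness or unimodality of the objective;
3. the same bounds for PMO-SMC with a polynomial sample size, provided its observations stay a fixed distance below the optimal value.

Section 2 formulates the problem, section 3 states the results, section 4 gives examples, and section 5 concludes. The proofs are in the appendices.

## 2 PROBLEM FORMULATION

Let $H$ be a bounded measurable function on a compact set $\mathscr X$, with lower bound $H^l$ and a unique maximizer $x^*$. Put $H^*=H(x^*)$ and $D(x)=H^*-H(x)$. The models are probability distributions $f(dx;\theta)$ on $\mathscr X$, indexed measurably by a compact set $\Theta\subset\mathbb R^m$. The expected optimality gap of a model is

$$\bar D(\theta)=\int D(x)\,f(dx;\theta).$$

At iteration $k$, a candidate $x$ receives weight proportional to $\varphi(H(x)-y_k)$, where the threshold $y_k$ is called the observation. Define

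$$g_k(x)=\frac{\varphi(H(x)-y_k)}{\varphi(H^*-y_k)},\qquad G_k(\theta)=\int g_k\,f(dx;\theta),\qquad F_k(\theta)=\int Dg_k\,f(dx;\theta).$$

We call $G_k$ the expected weight. Parameters outside $\Theta$ receive weight zero, so $G_k=F_k=0$ there.

We write $|\cdot|$ for the maximum norm and $\nu(F)$ for $\int F\,d\nu$. The notation $a\asymp b$ means that $a/b$ lies between two positive constants.

## 3 POPULATION MODEL-BASED OPTIMIZATION

### 3.1 Framework

Starting from a prior $b_0$ on $\Theta$, PMO with perturbation repeats three steps.

1. Evolution: Let $\nu_k$ be the law of $\theta+\Gamma_k$, where $\theta$ follows $b_{k-1}$ and $\Gamma_k$ is independent noise.
2. Observation: Choose $y_k$.
3. Updating: Set $b_k(dx,d\theta)=g_k(x)f(dx;\theta)\nu_k(d\theta)/\nu_k(G_k)$ for $\theta\in\Theta$.

The error at iteration $k$ is

$$e_k=H^*-\mathbb E_{b_k}[H(X)]=\nu_k(F_k)/\nu_k(G_k).$$

Chen and Zhou raise $y_k$ to a quantile of the sampled objective values whenever this increases it by at least a fixed $\varepsilon_0>0$. Their observations are therefore eventually constant. They stay below $H^*$ when $x^*$ is not an atom of the sampling law. We allow any rule that satisfies the assumptions below.

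### 3.2 Convergence Analysis

**Assumption 1** The function $\varphi$ vanishes on $(-\infty,0)$, and is nonnegative, continuous and strictly increasing on $[0,H^*-H^l]$. There is $\bar y<H^*$ with $H^l\le y_k\le\bar y$ for all $k$.

**Assumption 2** $\Gamma_k=\delta_k\xi_k$, where the $\delta_k\ge0$ are deterministic. All coordinates of all $\xi_k$ are i.i.d., with an even log-concave density of variance one.

**Assumption 3** There is an interior point $\theta^*$ of $\Theta$ such that a sequence in $\Theta$ converges to $\theta^*$ if and only if $\bar D$ tends to zero along it. The prior has a bounded density that is bounded away from zero near $\theta^*$.

**Assumption 4** The observations are eventually constant, so that $G_k=G$ for large $k$. Near $\theta^*$, the function $G$ has a nondecreasing modulus of continuity $\omega$ with $\int_0^1\omega(r)r^{-1}dr<\infty$.

Assumption 1 permits $\varphi(0)=0$. Assumption 2 covers uniform, normal and Laplace noise. Assumption 3 makes precise the premise of PMO that one model concentrates on $x^*$. It adds that this parameter is interior and covered by the prior. Some coverage condition is unavoidable, since the noise may be zero. The Dini condition in Assumption 4 holds whenever $G$ is Hölder continuous near $\theta^*$.

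**Theorem 1** Under Assumptions 1–4, the $\theta$-marginal of $b_k$ converges weakly to the point mass at $\theta^*$ if and only if $\delta_k\to0$. In that case $\mathbb E_{b_k}[H(X)]\to H^*$. If $\xi_k$ is bounded and $\sum_k\delta_k<\infty$, both limits hold without the Dini condition.

The last sentence covers geometrically decaying uniform noise with any ratio below one. For general schedules, the Dini condition cannot be replaced by continuity.

**Proposition 1** There is a problem satisfying Assumptions 1–3, with $m=1$, uniform noise, constant observations and $G$ continuous on $\Theta$, for which $\delta_k\to0$ but $\limsup_k e_k>0$.

To obtain rates, we replace Assumption 4 by a growth condition.

**Assumption 5** For some $p>0$, $\bar D(\theta)\asymp|\theta-\theta^*|^p$ on $\Theta$, and $\int D^2f(dx;\theta)=o(|\theta-\theta^*|^p)$ as $\theta\to\theta^*$. The function $\varphi$ has a continuous positive derivative on $(0,H^*-H^l]$.

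Assumption 5 only places $\bar D$ between two multiples of a power. It allows discontinuities and local optima arbitrarily close to $\theta^*$. Define

$$\Delta_k=\min_{1\le \ell\le k}\Big\{\ell^{-1}+\big(\delta_{k-\ell+1}^2+\dots+\delta_k^2\big)^{p/2}\Big\}.$$

**Theorem 2** Under Assumptions 1–3 and 5, there is $\bar\delta>0$, independent of the schedule given $\bar y$, with the following property. If $k_0\ge1$ and $\delta_t\le\bar\delta$ for all $t>k_0$, then

$$c\,\Delta_k\le H^*-\mathbb E_{b_k}[H(X)]\le C\,\Delta_k\qquad\text{for all }k\ge k_0.$$

The positive constants $c,C$ depend on the schedule and observations only through $\bar y$, $k_0$, and an upper bound on $\delta_1,\dots,\delta_{k_0}$.

The two terms in $\Delta_k$ measure the gain from $\ell$ rounds of selection and the loss from the noise added during those rounds.

### 3.3 Implementations

**Algorithm 1** PMO-SMC (Chen and Zhou 2013), with multinomial resampling.

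1. Initialization: Draw $N$ independent parameters from $b_0$.
2. Sampling: Perturb them independently to obtain $\theta_k^i$. For $\theta_k^i\in\Theta$, draw $x_k^i\sim f(\cdot;\theta_k^i)$.
3. Observation: Choose $y_k\ge H^l$, nondecreasing in $k$, as any measurable function of the samples drawn so far.
4. Updating: Compute normalized weights $w_k^i\propto\varphi(H(x_k^i)-y_k)$, with weight zero if $\theta_k^i\notin\Theta$.
5. Resampling: Draw $N$ parameters independently according to these weights, and return to step 2.

Its error is $\hat e_k=H^*-\sum_iw_k^iH(x_k^i)$.

**Theorem 3** Fix $\bar y\in[H^l,H^*)$. Let the problem, $\varphi$ and the schedule be as in Theorem 2, and let $k\ge k_0$ and $\beta\in(0,1)$. There are constants $c,C$, with the same dependence as in Theorem 2, such that the following holds if

$$N\ge Ck^{2+2m/p}\log(2k/\beta).$$

Outside an event of probability at most $\beta$, the inequality $y_k\le\bar y$ implies that the total weight is positive at every iteration up to $k$, and that

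$$c\,\Delta_k\le\hat e_k\le C\,\Delta_k.$$

Suppose further that $\delta_t=\delta t^{-\alpha}$ with $\delta>0$ and $0<\alpha\le\frac12+\frac1p$, and put $b=2\alpha p/(p+2)$. Then $N\ge Ck^{2b}\log(2k/\beta)$ suffices, with $C$ also depending on $\delta$ and $\alpha$.

Theorem 3 allows the sample-quantile rule of Chen and Zhou. The proviso $y_k\le\bar y$ becomes automatic if their observation is lowered by $\varepsilon_0$ and truncated below at $H^l$, because one can then take $\bar y=\max\{H^l,H^*-\varepsilon_0\}$.

## 4 EXAMPLES

**Normal models.** Let $\mathscr X$ be a box with $x^*$ in its interior. Let $\theta=(\mu,\sigma)$, with $\mu\in\mathscr X$ and $|\sigma|\le\bar\sigma$. A candidate is the projection onto $\mathscr X$ of the vector with coordinates $\mu_i+\sigma_iZ_i$, where the $Z_i$ are independent standard normals. Allowing signed $\sigma_i$ amounts to reflecting the standard deviations at zero, and makes $\theta^*=(x^*,0)$ interior. Take a uniform prior, $\varphi(u)=\max\{u,0\}$, and the quantile rule.

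If $H$ is Hölder continuous, then so is $G$ on $\Theta$, and Theorem 1 applies.

If $H$ is merely measurable with $D(x)\asymp|x-x^*|^p$, then Assumptions 3 and 5 hold. The upper bounds follow from normal moments. For the lower bound, some coordinate of the unprojected candidate differs from that of $x^*$ by at least $|\theta-\theta^*|$, with probability at least $P(Z_1>1)$. Projection reduces this distance by at most a constant factor.

**Schedules.** For $\delta_k=\delta k^{-\alpha}$ with $\delta,\alpha>0$, and $b=2\alpha p/(p+2)$, we have

$$\Delta_k\asymp k^{-\min\{1,b\}}.$$

For the upper bound take $\ell=\lceil k^{\min\{1,b\}}/2\rceil$. For the lower bound use $\ell\le k$ and the fact that the sum in $\Delta_k$ is at least $\ell\delta_k^2$.

Under Theorem 2, no schedule beats the order $1/k$. Geometric decay attains this order, and so does the much slower schedule $\delta_k=\delta k^{-1/2-1/p}$. With the latter schedule and lowered observations, Theorem 3 gives accuracy $\varepsilon$ at any fixed confidence with $O(\varepsilon^{-3}\log(1/\varepsilon))$ evaluations. The exponent does not depend on the dimension, although the constant does.

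## 5 CONCLUSION

For PMO with perturbation, we have characterized the schedules under which the posterior concentrates when the expected weight is Dini continuous. Under power growth, we have determined the order of the error for every eventually small schedule, for both the ideal recursion and sufficiently large finite populations. The results do not cover the projection variant of PMO or an optimal parameter on the boundary. We do not claim that the sample sizes in Theorem 3 are optimal.

## A PRELIMINARIES

Translate so that $\theta^*=0$, and write $B(r)=\{|\theta|\le r\}$. Constants $c,C$ may change from line to line. Let $\theta_i=\theta_{i-1}+\Gamma_i$ be the unweighted random walk, and put $Z_{t,t'}=\prod_{i=t}^{t'-1}\nu_i(G_i)$. Iterating the recursion gives the Feynman–Kac formula (Del Moral 2004):

$$Z_{t,t'}\,\nu_{t'}(F)=\mathbb E\Big[F(\theta_{t'})\prod_{i=t}^{t'-1}G_i(\theta_i)\Big],\qquad\theta_t\sim\nu_t.\tag{1}$$

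By Assumptions 1 and 3, $G_i(\theta)\to1$ as $\theta\to0$. By induction, each $\nu_t$ therefore has a bounded density that is bounded away from zero near $0$. In particular the recursion is well defined.

**Lemma 1** An even log-concave density $q$ on $\mathbb R$ with variance $v^2$ satisfies

$$q\le\frac1v,\qquad q\ge\frac1{14v}\ \text{ on }[-v/4,v/4],\qquad q(t)\le\frac2v\,2^{-|t|/(14v)}.$$

*Proof.* A log-concave density on $\mathbb R$ with mean zero and variance one is at most $1$ (Lovász and Vempala 2007). This gives the first bound. With Chebyshev's inequality, it shows that $\{v/4<|t|\le2v\}$ has probability at least $1/4$. The second bound follows because $q$ is nonincreasing on $[0,\infty)$. Finally $q(14v)\le1/(28v)\le q(0)/2$, and log-concavity gives the third bound. ∎

Convolution preserves log-concavity, so Lemma 1 applies to each coordinate of a nondegenerate sum of perturbations. Let $M$ be the largest norm of the partial sums of perturbations whose total variance per coordinate is at most $v^2$. Lévy's maximal inequality then gives

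$$P(M>uv)\le Ce^{-cu}.\tag{2}$$

**Lemma 2** For each $\eta>0$ there is $c_\eta>0$ with the following property. If all noise levels are at most $c_\eta r$, a walk started in $B(r/2)$ stays in $B(r)$ for $n$ steps with probability at least $2^{-m}e^{-\eta n}$.

*Proof.* Let $h(\theta)=\prod_i\cos(\pi\theta^i/2r)$ on $B(r)$, and $h=0$ elsewhere. The cosine addition formula and symmetry give

$$\mathbb Eh(\theta+\Gamma)\ge h(\theta)\,\big(\mathbb E[\cos(\pi\Gamma^1/2r);\,|\Gamma^1|\le r]\big)^m\ge e^{-\eta}h(\theta)$$

if $c_\eta$ is small. Iterate, using $h\le1_{B(r)}$ and $h\ge2^{-m}$ on $B(r/2)$. ∎

## B PROOF OF THEOREM 1

Discard finitely many iterations so that $G_k=G$. Assumptions 1 and 3 imply $a(\varepsilon):=\sup_{|\theta|>\varepsilon}G(\theta)<1$ for every $\varepsilon>0$.

**Necessity.** Suppose $\delta_k\ge12\varepsilon$, where $\varepsilon$ is so small that $G\ge1/2$ on $B(3\varepsilon)$. For $z\ge0$,

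$$P(z+\Gamma_k^1\in[\varepsilon,3\varepsilon])\ge\tfrac1{14}P(z+\Gamma_k^1\in[-\varepsilon,\varepsilon]).$$

This follows from unimodality when $z\ge\varepsilon$, and from Lemma 1 otherwise. The case $z<0$ is symmetric. Hence $\nu_k(B(3\varepsilon)\setminus B(\varepsilon))\ge\nu_k(B(\varepsilon))/14$, and $b_k(|\theta|\le\varepsilon)\le28/29$. Concentration therefore forces $\delta_k\to0$.

**Sufficiency.** Let $\delta_k\to0$. Put $u_t=-\log\nu_t(G)\ge0$ and $T(t,k)=u_t+\dots+u_k$. By (1),

$$e^{-T(t,k)}=\mathbb E\prod_{i=t}^kG(\theta_i).$$

Choose $\rho_*$ so that $G\ge1/2$ and the modulus $\omega$ applies on $B(2\rho_*)$. Put $a=a(\rho_*)$ and $e^{-u^*}=(1+a)/2$. Then $u_t\le u^*$ implies $\nu_t(B(\rho_*))\ge1/2$.

Fix $\eta>0$. All times below are large enough, depending on $\eta$.

*Step 1: staying near the optimum.* Choose $\rho\le\rho_*/4$ with $G\ge e^{-\eta/2}$ on $B(4\rho)$. By Lemma 2, for $\theta\in B(2\rho)$,

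$$\mathbb E\Big[\prod_{i=t}^kG(\theta_i)\,\Big|\,\theta_t=\theta\Big]\ge2^{-m}e^{-\eta(k-t+1)}.\tag{3}$$

Since $\nu_t(B(2\rho))>0$ and $\eta$ is arbitrary, the Cesàro means of $(u_t)$ tend to zero.

*Step 2: traveling to the optimum.* There are constants $D_0,C_1$, depending on $\eta$, with the following property. If $u_t\le u^*$, $t+\ell\le k$ and $\delta_{t+1}+\dots+\delta_{t+\ell}\ge D_0$, then

$$T(t,k)\le C_1\ell+\eta(k-t+1).\tag{4}$$

To see this, start in $B(\rho_*)$ and put $\lambda_i=\delta_i/(8\rho_*)\le1$. For $t<i\le t+\ell$, require

$$\theta_i\in(1-\lambda_i)\theta_{i-1}+\lambda_iB(\rho).$$

Each such step has norm at most $\delta_i/4$. By Lemma 1, its conditional probability is at least $(\rho/56\rho_*)^m$. The path stays in $B(\rho_*)$, where $G\ge1/2$. For large $D_0$ it satisfies $|\theta_{t+\ell}|\le\rho_*e^{-D_0/(8\rho_*)}+\rho\le2\rho$. Now apply (3).

*Step 3: staying in place.* Let $n=k-t+1$ be large. If $u_t\le u^*$ and $\delta_{t+1}+\dots+\delta_k\le2n^{1/10}$, then

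$$T(t,k)\le nu_t+n\chi(n),\qquad\chi(n)=n^{-1/3}+2\omega(n^{-1/6}).\tag{5}$$

Indeed, at most $2n^{3/5}$ steps have $\delta_i>n^{-1/2}$. Require $|\Gamma_i|\le1/n$ for each of them. Each requirement has probability at least $(7n)^{-m}$. The remaining steps have total variance at most $2n^{-2/5}$ per coordinate. By Kolmogorov's inequality, the walk therefore stays within $n^{-1/6}$ of $\theta_t$ with probability at least $\frac12(7n)^{-2mn^{3/5}}$.

On this event, if $\theta_t\in B(\rho_*)$, the product of weights is at least $G(\theta_t)^ne^{-2n\omega(n^{-1/6})}$. By Jensen's inequality,

$$\nu_t(G^n1_{B(\rho_*)})\ge e^{-nu_t}-a^n\ge\tfrac12e^{-nu_t}$$

for large $n$. This proves (5). The Dini condition gives $\sum_n\chi(n)/n<\infty$.

*Step 4: averages over recent iterations.* Take $n_0$ large and then $k_1$ large. Suppose that $k\ge k_1+n_0-1$, $u_{k_1}\le\eta$, and $u_t\le u^*$ for $k_1\le t\le k$. Put

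$$A(n)=T(k-n+1,k)/n,\qquad\sigma(n)=\delta_{k-n+2}+\dots+\delta_k.$$

We claim that $A(n_0)\le3\eta$. We first find $n_1\in[n_0,k-k_1+1]$ with $A(n_1)\le2\eta$ and $\sigma(n)\le2n^{1/10}$ for all $n\le n_1$.

If $\sigma(n)\le n^{1/10}$ for all $n\le k-k_1+1$, take $n_1=k-k_1+1$ and use (5).

Otherwise let $n'$ be the first violation. Since $k_1$ is large, $n'>2n_0$ and $\sigma(n')\le2(n')^{1/10}$. Moreover,

$$\sigma(n')-\sigma(\lceil n'/2\rceil)\ge c(n')^{1/10}.$$

By the pigeonhole principle, the terms of this difference contain a consecutive run of length at most $C(n')^{9/10}$ whose sum is at least $D_0$. Applying (4) to this run gives $n_1\in(n'/2,n']$ with $A(n_1)\le\eta+C(n')^{-1/10}\le2\eta$.

For $n_0<n\le n_1$, inequality (5) says that $u_{k-n+1}\ge A(n)-\chi(n)$. Since $nA(n)=(n-1)A(n-1)+u_{k-n+1}$, we get

$$A(n-1)\le A(n)+\chi(n)/(n-1).$$

Summing proves the claim, because $n_0$ is large. This step perturbs the classical fact that selection raises mean fitness (Fisher 1930). The summability of $\chi(n)/n$ plays the same role as in de Bruijn and Erdős (1952).

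*Step 5: induction.* Fix $\varepsilon$ so small that $\nu_t(|\theta|>\varepsilon)\le\varepsilon$ implies $u_t\le u^*$. Choose $\eta$ with $e^{3\eta}a(\varepsilon/2)<1$. Under the hypotheses of Step 4, formula (1) gives

$$\nu_{k+1}(|\theta|>\varepsilon)\le e^{3\eta n_0}\Big[a(\varepsilon/2)^{n_0}+P\Big(\sum_{i=k-n_0+2}^{k+1}|\Gamma_i|>\varepsilon/2\Big)\Big]\le\varepsilon,$$

if $n_0$ and then $k_1$ are large. Thus $u_{k+1}\le u^*$, and the hypotheses persist at $k+1$. By Step 1, there are arbitrarily large $k_1$ with $T(k_1,k_1+n_0-1)\le\min\{\eta,u^*\}$, so the induction can start.

Hence $\nu_k$ concentrates at $0$ and $\nu_k(G)\to1$. The $\theta$-marginal of $b_k$ also concentrates, and $e_k\le\nu_k(\bar D1_\Theta)/\nu_k(G)\to0$.

Finally, suppose that the noise is bounded and $\sum_k\delta_k<\infty$. For a fixed large $t$, the walk moves by at most $\varepsilon/2$ after time $t$. Then $\nu_k(|\theta|>\varepsilon)\le a(\varepsilon/2)^{k-t}e^{T(t,k-1)}\to0$ by Step 1, which did not use the Dini condition. ∎

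## C PROOF OF PROPOSITION 1

Take $\mathscr X=\Theta=[-2,2]$ with a uniform prior. Let $f(\cdot;\theta)$ be the point mass at $\theta$, $\varphi(u)=\max\{u,0\}$, $y_k=H^l=0$, and $H=G=e^{-U}$, where

$$U(\theta)=|\theta|+\sum_{n\ge1}\eta_n(1-w_n(\theta)).$$

The $w_n$ will be Lipschitz, with values in $[0,1]$ and $w_n(0)=1$, and we take $0<\eta_n\le2^{-n}$. Thus $U$ is continuous, $0\le U\le3$, and $U$ vanishes only at $0$. Round $n$ of the schedule will drive the population away from $0$ through a sequence of widening wells of $w_n$.

*Construction of round $n$.* Write $\eta=\eta_n$, $K=\lceil40/\eta\rceil$ and $\varepsilon=\eta/(100K)$. Require all later amplitudes $\eta_l$ to sum to at most $\varepsilon$. Choose $h=1/M$, with $M$ even, so that $Kh\le1/4$ and $|\theta|+\sum_{l<n}\eta_l(1-w_l)$ varies by at most $\varepsilon$ on intervals of length $2Kh$.

For $0\le j\le M$, well $j$ is the interval $[jh-2a_j,jh+2a_j]$. Let $w_n=1$ on the middle half of each well and $w_n=0$ outside the wells, with linear interpolation. For $j\ge M/2$, put $a_j=\min\{h/4,\varepsilon Kh/10\}$.

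Stage $i$, for $1\le i\le M/2$, consists of $L_i\ge n$ steps with noise uniform on $[-d_i,d_i]$, where $d_i=Kh/L_i$. Choose the remaining parameters in the order $i=M/2,\dots,1$:

- Take $L_i$ so large that $e^{-\varepsilon L_i}\le1/2$ and, if $i<M/2$, $e^{-\varepsilon L_i+4L_{i+1}}\le\frac12e^{-\varepsilon L_{i+1}}$. Also require that a walk started within $d_i$ of the center of a well $j\ge i$ stays in its middle half for $L_i$ steps with probability at least $e^{-\varepsilon L_i}$. Lemma 2 permits this.
- Then take $a_{i-1}\le a_i$ so small that a step of stage $i$, from any point, lands in a well $j<i$ with probability at most $\varepsilon/2$.

*One stage.* Write $L=L_i$ and $d=d_i$, and call the wells $j\ge i$ wide. We claim that, from any start $\theta\ge(i-2)h$, paths ending left of $(i-1)h$ carry at most a fraction $\frac12e^{-\varepsilon L}$ of the total weight.

We may assume $\theta<(i-1)h+Kh$, since otherwise there are no such paths. The start is then within $2h$ of the center of a wide well, and all paths stay in $\Theta$. Up to a common constant and a factor in $[e^{-2\varepsilon L},1]$, a path has weight $\exp(\eta\sum_sw_n(\theta_s))$. We estimate this simplified weight.

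From distance $\ell$, the walk can come within $d$ of the center of a wide well in at most $2\ell/d$ steps, each of length in $[d/2,d]$ and each of probability $1/4$. Its expected weight over $L'\le L$ steps is therefore at least

$$\exp(\eta L'-5\ell/d-\varepsilon L).\tag{6}$$

The bound is trivial if $L'<2\ell/d$. In particular, the total expected weight is at least $e^{\eta L/2}$.

The factor contributed by wells $j<i$ has conditional expectation at most $e^{\varepsilon L}$. Paths that never enter a wide well therefore carry a fraction at most $e^{(\varepsilon-\eta/2)L}\le e^{-47\varepsilon L}$.

Now condition on the path up to its first entry into a wide well, at step $\tau$. To end left of $(i-1)h$, it must spend at least $h/(2d)=L/(2K)$ later steps outside wide wells. The expected remaining weight on this event is at most $e^{\eta(L-\tau)-49\varepsilon L}$. By (6), the unrestricted expected remaining weight is at least $e^{\eta(L-\tau)-2\varepsilon L}$. Restoring the true weights, the total fraction is at most $2e^{-45\varepsilon L}\le\frac12e^{-\varepsilon L}$, as claimed.

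*The whole round.* Let $q_i$ be the posterior mass left of $(i-1)h$ after stage $i$. From every start in $\Theta$, the true expected weight of a stage lies in $[e^{-4L_i},1]$. Hence

$$q_i\le\tfrac12e^{-\varepsilon L_i}+e^{4L_i}q_{i-1}.$$

Precede the round by enough noiseless iterations that $q_0\le\frac12e^{-(4+\varepsilon)L_1}$. By induction, $q_i\le e^{-\varepsilon L_i}\le1/2$ for every $i\ge1$. At the end of the round, at least half of the mass lies in $[1/4,2]$, so $e_k\ge(1-e^{-1/4})/2$. The noise levels in round $n$ are at most $1/n$. ∎

## D PROOF OF THEOREM 2

We divide time into blocks on which selection and noise balance, and prove one drift and minorization estimate for all blocks. Comparing an upper and a lower Lyapunov function is an established method for nonconservative semigroups (Whiteley 2013, Bansaye et al. 2022, Champagnat and Villemonais 2023). Here the functions must follow a changing scale, and must account for the limited range of bounded noise.

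### D.1 Envelopes

Uniformly over $y_k\in[H^l,\bar y]$,

$$g^-:=(1-CD)_+\le g_k\le g^+:=1-cD,\qquad g^+\ge1/2.$$

For $D\le(H^*-\bar y)/2$ this follows from the mean value theorem. For larger $D$ it follows from monotonicity and boundedness.

Define $G^\pm$ and $F^\pm$ from $g^\pm$ as in section 2. By Assumption 5, for some $\rho_*>0$,

$$G^+\le e^{-c|\theta|^p},\quad F^+\le C|\theta|^pG^+\quad\text{on }\mathbb R^m;\qquad G^-\ge e^{-C|\theta|^p},\quad F^-\ge c|\theta|^p\quad\text{on }B(\rho_*).$$

Put $Q^\pm_{t,t'}F(\theta)=\mathbb E[F(\theta_{t'})\prod_{i=t}^{t'-1}G^\pm(\theta_i)\mid\theta_t=\theta]$. For $F\ge0$, formula (1) gives

$$\nu_t(Q^-_{t,t'}F)\le Z_{t,t'}\nu_{t'}(F)\le\nu_t(Q^+_{t,t'}F).\tag{7}$$

The measures $\mu^\pm=\nu_1Q^\pm_{1,k_0}$ have bounded densities that are bounded away from zero near $0$. These bounds depend on the schedule only through $k_0$ and $\max_{t\le k_0}\delta_t$.

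### D.2 Blocks

Take $\bar\delta<1$, and put $\bar r=\bar\delta^{2/(p+2)}$ and $V(t,t')=\sum_{t<i\le t'}\delta_i^2$. Let $t_0=k_0$. Let $t_{j+1}$ be the first $t>t_j$ with $(t-t_j)V(t_j,t)^{p/2}\ge1$, or infinity if there is none. Fix $k$, and let $J$ be the last index with $t_J\le k$.

For $j<J$ define

$$L_j=t_{j+1}-t_j,\qquad r_j=L_j^{-1/p},\qquad s_j=V(t_j,t_{j+1})^{1/2},\qquad Q_j^\pm=Q^\pm_{t_j,t_{j+1}}.$$

Since $r_j^2\le s_j^2\le L_j\bar\delta^2$, we have $r_j\le\bar r$ and $L_j\ge2$. Minimality of $t_{j+1}$ gives

$$V(t_j,t_{j+1}-1)^{1/2}\le2^{1/p}r_j,\qquad r_j\le s_j\le2^{1/p}r_j+\delta_{t_{j+1}}\le C\bar r.\tag{8}$$

For the last, incomplete block, set $s_{-1}=\bar r$ and

$$L_J=k-t_J,\qquad r=(L_J+1)^{-1/p},\qquad v=V(t_J,k)^{1/2},\qquad r_J=z=\min\{r,\ s_{J-1}+v\}.$$

Also put $Q_J^\pm=Q^\pm_{t_J,k}$. Since $L_Jv^p<1$ and $v^2\le L_J\bar\delta^2$, we have $v\le\bar r$, $v\le2^{1/p}z$, and $z\le C\bar r$.

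**Lemma 3** Once $\bar\delta$ is fixed, $z^p\asymp\Delta_k$.

*Proof.* Taking $\ell=\max\{L_J,1\}$ gives $\Delta_k\le Cr^p$. If $J\ge1$, taking $\ell=L_{J-1}+L_J$ gives $\Delta_k\le C(s_{J-1}+v)^p$. If $J=0$, that bound holds because $\Delta_k\le C$ and $s_{-1}$ is a constant. Thus $\Delta_k\le Cz^p$.

Conversely, fix $\ell\le k$. If $J=0$ or $\ell\le2(L_J+1)$, then $1/\ell\ge cr^p$. If $J\ge1$ and $\ell\ge L_{J-1}+L_J$, then $V(k-\ell,k)\ge s_{J-1}^2+v^2$. In the remaining case, $\ell<2L_{J-1}$ and $V(k-\ell,k)\ge\delta_{t_J}^2+v^2$. Then (8) gives $1/\ell+V(k-\ell,k)^{p/2}\ge c(s_{J-1}+v)^p$. ∎

Write $\Lambda_j(\theta)=1+|\theta|/r_j$. For a block $j<J$, let $S_n$ be the sum of its first $n$ perturbations, and put $S=S_{L_j}$.

**Lemma 4** Let $j<J$.

(a) For every $\zeta>0$ and $F\ge0$,

$$Q_j^+F\le C_\zeta\,\Lambda_j^{-\zeta}\min\Big\{\sup F,\ s_j^{-m}\!\int F\Big\}.$$

(b) Fix $K\ge1$ and $\beta>0$, and let $\bar\delta$ be small enough in terms of $K$ and $\beta$. For $|\theta|\le Kr_j$, the kernel $Q_j^-(\theta,d\theta')$ dominates $c(K,\beta)s_j^{-m}d\theta'$ on the set where the density of $\theta+S$ is at least $\beta s_j^{-m}$.

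The constants $C_\zeta$ and $c(K,\beta)$ do not depend on $\bar\delta$.

*Proof.* Put $M=\max_{n<L_j}|S_n|$. By (2) and (8), $P(M>ur_j)\le Ce^{-cu}$. We also have

$$P(M>ur_j,\ S\in dy)\le Ce^{-cu}s_j^{-m}\,dy.\tag{9}$$

To prove (9), split the steps into sets $I$ and $I^c$. Then $M\le M_I+M_{I^c}$, where $M_I$ is defined like $M$ using only the steps in $I$. If $I^c$ carries variance at least $s_j^2/4$, its sum has density at most $(2/s_j)^m$. Independence and (2) then give the bound in (9) for the event $\{M_I>ur_j/2\}$.

If no step has variance above $s_j^2/2$, choose both sets to carry variance at least $s_j^2/4$, and (9) follows. Otherwise let $I$ consist of the dominant step. The preceding argument handles $M_{I^c}$. If the dominant step is the last one, then $M_I=0$. If not, its standard deviation lies between $s_j/\sqrt2$ and $2^{1/p}r_j$. By Lemma 1, its density outside $B(ur_j/2)$ is at most $Ce^{-cu}s_j^{-m}$, and convolution preserves this bound. This proves (9).

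On $\{M\le|\theta|/2\}$, the product of the $G^+$ factors is at most $\exp(-c(|\theta|/2r_j)^p)$. Combining this with the two bounds on $M$ proves (a).

For (b), choose $u$ so that $Ce^{-cu}\le\beta/2$ in (9), and require $(K+u)\bar r\le\rho_*$. On $\{M\le ur_j\}$, the product of the $G^-$ factors is at least $\exp(-C(K+u)^p)$. ∎

### D.3 Drift and minorization

Put $P_j=\Lambda_j^{-m-1}$ and $\kappa_j=\min\{1,r_{j+1}/s_j\}^m$.

**Lemma 5** If $\bar\delta$ is small enough, there are $c_1>0$ and functions $\psi_j,W_j:\mathbb R^m\to[0,1]$, for $0\le j\le J$, such that $\psi_j=1$ on $B(r_j/8)$, $W_j\asymp P_j$, and, for $j<J$,

$$Q_j^-\psi_{j+1}\ge c_1\kappa_j\psi_j,\qquad Q_j^+W_{j+1}\le\kappa_j\Big(\frac{c_1}{16}W_j+C\psi_j\Big).\tag{10}$$

All constants are independent of the schedule and of $k$.

*Proof.* If $\theta\in B(r_j/8)$, Lemma 1 shows that $\theta+S$ has density at least $(14s_j)^{-m}$ on $B(\min\{r_{j+1},s_j\}/8)$. Lemma 4(b) therefore gives $c_1>0$ with

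$$Q_j^-1_{B(r_{j+1}/8)}\ge c_1\kappa_j\quad\text{on }B(r_j/8).\tag{11}$$

Put $\varepsilon=c_1/48$. We will choose, in this order, $A\ge1$, $\eta\le1$, $R\ge A$, $\tau\le1/14$, and finally $\bar\delta$.

Let $\gamma=1/(8R)$, and let $q_j$ be the density of one coordinate of $S$. Define

$$d_j=\sup\{u\ge0:q_j(u)\ge\tau/s_j\},\qquad a_J=r_J,\qquad a_j=\min\{Rr_j,\ d_j+(1-\gamma)a_{j+1}\}.$$

Lemma 1 gives $d_j\ge s_j/4$, so $r_j/4\le a_j\le Rr_j$.

*The lower function.* Let $t\in[\gamma,1]$ and $|\theta|\le ta_j$. Then $|\theta|\le d_j+t(1-\gamma)a_{j+1}$. Consider the box

$$\big(\theta+(-d_j,d_j)^m\big)\cap B\big(t(1-\gamma/2)a_{j+1}\big).\tag{12}$$

Each side has length at least $\min\{2d_j,\ t\gamma a_{j+1}/2\}\ge c(R)\min\{s_j,r_{j+1}\}$. Apply Lemma 4(b) with $K=R$ and $\beta=\tau^m$. It shows that $Q_j^-(\theta,\cdot)$ dominates $cs_j^{-m}$ times Lebesgue measure on this box. In particular, the box receives mass at least $c_2\kappa_j$, for some $c_2>0$.

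Let $n_*$ be the least integer with $(1-\gamma/2)^{n_*}\le\gamma$. Put $B_j^n=B((1-\gamma/2)^na_j)$ for $n<n_*$, and $B_j^{n_*}=B(r_j/8)$. The latter contains $B((1-\gamma/2)^{n_*}a_j)$. With $\lambda=\min\{1,c_2/c_1\}$, define

$$\psi_j=\max_{0\le n\le n_*}\lambda^{n_*-n}1_{B_j^n}.$$

For $n<n_*$, each point of $B_j^n$ sends mass at least $c_2\kappa_j$ to $B_{j+1}^{n+1}$. Together with (11), this proves the first inequality in (10). Note that $\psi_j\ge\lambda^{n_*}$ on $B(a_j)$, and that $\psi_j$ vanishes elsewhere.

*The upper function.* Define

$$E_j(\theta)=(r_j/a_j)^m\exp\{-A(|\theta|/a_j-1)_+\},\qquad W_j=E_j+\eta P_j.$$

Then $W_j\asymp P_j$. Also $\sup E_j\le4^m$ and $\int E_j\le Cr_j^m$, with $C$ depending only on $m$. By Lemma 4(a),

$$Q_j^+(E_{j+1}+P_{j+1})\le C_0\kappa_jP_j/\Lambda_j,\tag{13}$$

where $C_0$ is independent of $A,\eta,R,\tau$. This proves the second inequality in (10) on $B(a_j)$.

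Now let $|\theta|>a_j$. It suffices to show that $Q_j^+W_{j+1}\le3\varepsilon\kappa_jW_j$ at $\theta$.

(i) We have $\eta Q_j^+P_{j+1}\le\varepsilon\kappa_jW_j$. If $\Lambda_j\ge C_0/\varepsilon$, this follows from (13). Otherwise $a_j/r_j\le C_0/\varepsilon$ and $|\theta|/a_j\le4C_0/\varepsilon$, so

$$E_j\ge(\varepsilon/C_0)^me^{-4AC_0/\varepsilon}.$$

The claim then follows from (13) by choosing $\eta$ small in terms of $A$.

(ii) If $|\theta|>Rr_j$, then (13) gives $Q_j^+E_{j+1}\le\varepsilon\kappa_j\eta P_j$, provided $R\ge C_0/(\varepsilon\eta)$.

(iii) Suppose $a_j<|\theta|\le Rr_j$. Then $a_j=d_j+(1-\gamma)a_{j+1}$. Since $a_{j+1}\le2a_j\le8Rd_j=d_j/\gamma$, we have $a_{j+1}\le a_j$. Hence $r_{j+1}\le4|\theta|\le4\Lambda_js_j$, and

$$(r_{j+1}/s_j)^m\le(4\Lambda_j)^m\kappa_j.\tag{14}$$

Split $Q_j^+E_{j+1}$ according to the size of $S$.

On $\{|S|>d_j\}$, the density of $S$ is at most $\tau s_j^{-m}$. By (14), this part contributes at most $C\tau(1+R)^m\kappa_j$. Since $P_j\ge(1+R)^{-m-1}$, the contribution is at most $\varepsilon\kappa_j\eta P_j$ when $\tau$ is small in terms of $R$ and $\eta$.

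On $\{|S|\le d_j\}$, put $u=|\theta|/a_j\in(1,4\Lambda_j]$. Then

$$|\theta+S|\ge(|\theta|-a_j)+(1-\gamma)a_{j+1}\ge(u-\gamma)a_{j+1}.$$

Since $A\gamma\le1$,

$$\int_{|\theta'|\ge(u-\gamma)a_{j+1}}E_{j+1}\le Cr_{j+1}^m\int_{u-\gamma}^\infty t^{m-1}e^{-A(t-1)}dt\le\frac CA\,r_{j+1}^mu^{m-1}e^{-A(u-1)}.$$

Moreover $e^{-A(u-1)}\le\Lambda_j^mE_j(\theta)$. By (14) and Lemma 4(a) with $\zeta=3m$, this part contributes at most $(C/A)\kappa_jE_j$. Here $C$ is independent of $A,\eta,R,\tau$, so we may choose $A\ge C/\varepsilon$ first.

Items (i)–(iii) prove the required bound. Dividing every $W_j$ by $4^m+1$ makes its values lie in $[0,1]$. ∎

### D.4 The last block

Put

$$\Xi^+=Q_J^+(G^++z^{-p}F^+),\qquad\Xi^-=\min\{Q_J^-G^-,\ z^{-p}Q_J^-F^-\}.$$

By (7), with $\nu=\nu_{t_J}$,

$$\frac{\nu(\Xi^-)}{\nu(\Xi^+)}\le\frac{e_k}{z^p}\le\frac{\nu(\Xi^+)}{\nu(\Xi^-)}.\tag{15}$$

Let $S'$ be the total displacement in the last block, and $M'$ the largest norm of its partial sums. Recall that $v\le2^{1/p}z$ and $z\le r$. As in Lemma 4(a), the expected product of the $L_J+1$ factors $G^+$ decays faster than any power of $1+|\theta|/r$. The Cauchy–Schwarz inequality and (2) therefore give

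$$\Xi^+(\theta)\le C(1+|\theta|/z)^p(1+|\theta|/r)^{-p-m-1}.\tag{16}$$

For the lower bound, let $|\theta|\le z$ and consider a coordinate at which $|\theta|$ is attained. Lemma 1 and symmetry give $P(|\theta+S'|\ge|\theta|+v/4)\ge1/4$. By (2), $P(M'>uz)\le1/8$ for a fixed large $u$. If $\bar\delta$ is small, the product of the $G^-$ factors is at least $c$ on $\{M'\le uz\}$, because $(L_J+1)z^p\le1$. Hence

$$\Xi^-(\theta)\ge c\big((|\theta|+v)/z\big)^p\quad\text{on }B(z).\tag{17}$$

We now fix $\bar\delta$.

If $J=0$, then $z\ge\bar rr$, so (16) gives $\Xi^+\le CP_0$. With (17), we obtain

$$\mu^+(\Xi^+)\le Cz^m,\qquad\mu^-(\Xi^-)\ge cz^m.\tag{18}$$

If $J\ge1$, we claim that

$$Q_{J-1}^+\Xi^+\le C\kappa_{J-1}W_{J-1},\qquad Q_{J-1}^-\Xi^-\ge c\kappa_{J-1}\psi_{J-1}.\tag{19}$$

When $z=r$, the first inequality follows from $\Xi^+\le CP_J$ and (13). Otherwise $z\ge s_{J-1}\ge r_{J-1}$ and $\kappa_{J-1}=1$. In that case (16), Cauchy–Schwarz and Lemma 4(a) give

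$$Q_{J-1}^+\Xi^+\le C\Lambda_{J-1}^p\,(Q_{J-1}^+1)^{1/2}\le CP_{J-1}.$$

For the second inequality, use the box (12) with $j=J-1$ and $t=1$. It lies in $B(z)$. On at least half of it, $|\theta'|\ge c\min\{s_{J-1},z\}$. Since $\min\{s_{J-1},z\}+v\ge z$, bound (17) gives $\Xi^-\ge c$ there. This proves (19).

### D.5 Completion of the proof

If $J=0$, then (7), (15) and (18) give $e_k\asymp z^p$.

Otherwise put $\varrho_j=\nu_{t_j}(W_j)/\nu_{t_j}(\psi_j)$. The density bounds on $\mu^\pm$ give

$$\mu^+(W_0)\le Cr_0^m,\qquad\mu^-(\psi_0)\ge cr_0^m,\tag{20}$$

so $\varrho_0\le C$. By (7) and (10), $\varrho_{j+1}\le\varrho_j/16+C$. Thus $\varrho_j$ is bounded uniformly in $j$. By (7) and (19),

$$\nu_{t_J}(\Xi^+)/\nu_{t_J}(\Xi^-)\le C\varrho_{J-1}\le C.$$

Now (15) and Lemma 3 give $e_k\asymp z^p\asymp\Delta_k$. ∎

## E PROOF OF THEOREM 3

Replace every $y_t$ by $\min\{y_t,\bar y\}$. This leaves the run up to time $k$ unchanged on $\{y_k\le\bar y\}$. It also ensures $g^-\le g_t\le g^+$, however $y_t$ depends on the samples.

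Given the past, the parameters $\theta_t^i$ are i.i.d. with some law $\hat\nu_t$, and $\hat\nu_1=\nu_1$. Put

$$\bar w_t=\frac1N\sum_ig_t(x_t^i),\qquad\hat Z_{t,t'}=\prod_{i=t}^{t'-1}\bar w_i,$$

where parameters outside $\Theta$ contribute zero. If $\bar w_t=0$, define $\hat\nu_{t+1}$ arbitrarily.

The next lemma is a Chernoff form of the standard martingale argument for unnormalized particle measures (Del Moral 2004).

**Lemma 6** Let $0\le F\le1$, $L=t'-t\ge1$ and $u>0$. Each of the inequalities

$$\tfrac12\hat\nu_t(Q^-_{t,t'}F)-u\le\hat Z_{t,t'}\hat\nu_{t'}(F)\le2\hat\nu_t(Q^+_{t,t'}F)+u\tag{21}$$

fails with probability at most $e^{-Nu/(4L)}$.

For $0\le h\le1$ on $\mathscr X$, the same bounds hold for $\hat Z_{t,k}N^{-1}\sum_i(g_kh)(x_k^i)$. In this case $L=k-t+1$, and $Q^\pm_{t,t'}F$ is replaced by $Q^\pm_{t,k}$ applied to $1_\Theta(\theta)\int g^\pm h\,f(dx;\theta)$.

*Proof.* Put $Y_i=\hat Z_{t,i}\hat\nu_i(Q^+_{i,t'}F)$, which is determined before the samples of iteration $i$ are drawn. Since $g_i\le g^+$, the variable $Y_{i+1}$ is at most an average of $N$ conditionally i.i.d. variables in $[0,1]$ with mean $Y_i$. For $0\le\lambda\le N$, it follows that

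$$\mathbb E[e^{\lambda Y_{i+1}}\mid\text{past}]\le\exp\{NY_i(e^{\lambda/N}-1)\}\le\exp\{(\lambda+\lambda^2/N)Y_i\}.$$

Starting from $\lambda_0=N/(4L)$, the map $\lambda\mapsto\lambda+\lambda^2/N$ stays at most $2\lambda_0$ for $L$ iterations. Hence $\mathbb Ee^{\lambda_0(Y_{t'}-2Y_t)}\le1$, and Markov's inequality gives the upper bound.

For the lower bound, use $g^-$, $Q^-$ and $-\lambda$. The corresponding map $\lambda\mapsto\lambda-\lambda^2/N$ stays above $\lambda_0/2$ for $L$ iterations. The last assertion has the same proof, with one more sampling step. ∎

Put $\kappa_{-1}=r_0^m$, $\kappa_*=\min_{-1\le j<J}\kappa_j$ and $L_*=\max\{L_0,\dots,L_{J-1},L_J+1\}$. Then $z^p\ge c/L_*$. Take $u=c'\kappa_*^2/L_*$, with $c'$ small.

If $J\ge1$, apply Lemma 6 on the following intervals:

- from $1$ to $k_0$, to $\psi_0$ and $W_0$;
- on each block $j\le J-2$, to $\psi_{j+1}$, $W_{j+1}$ and $1$;
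- from $t_{J-1}$ through $k$, to $h=1$ and $h=D/\sup D$.

If $J=0$, make only the last application, starting from time $1$. The first application is an identity if $k_0=1$.

There are at most $Ck$ inequalities, each over at most $CL_*$ iterations. They all hold with probability at least $1-\beta$ if

$$N\ge CL_*^2\kappa_*^{-2}\log(2k/\beta).\tag{22}$$

Work on this event. If $J=0$, then (18) gives $\hat e_k\asymp z^p$ directly.

Suppose $J\ge1$. Put $m_j=\hat\nu_{t_j}(\psi_j)$ and $\hat\varrho_j=\hat\nu_{t_j}(W_j)/m_j$. We show by induction that, for $j\le J-1$,

$$\hat\varrho_j\le C_*,\qquad m_j\ge c_*\kappa_{j-1},\tag{23}$$

with constants that do not depend on $c'$ once it is small enough. For $j=0$, this follows from (20), (21) and $\hat Z_{1,k_0}\le1$.

If (23) holds at $j\le J-2$, then $u\le c_1\kappa_jm_j/4$. Write $\hat Z=\hat Z_{t_j,t_{j+1}}$. By (10) and (21),

$$\hat Zm_{j+1}\ge c_1\kappa_jm_j/4,\qquad\hat Z\,\hat\nu_{t_{j+1}}(W_{j+1})\le2\kappa_jm_j\Big(\frac{c_1}{16}\hat\varrho_j+C\Big)+u.$$

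Thus $\hat Z>0$ and $\hat\varrho_{j+1}\le\hat\varrho_j/2+C$. Lemma 4(a) gives $Q_j^+1\le CW_j$, so $\hat Z\le CC_*m_j+u$. Consequently $m_{j+1}\ge c\kappa_j/C_*$. Choosing $C_*$ large, then $c_*$ small, and then $c'$ small closes the induction.

By (23), $u$ is at most a small multiple of $z^p\kappa_{J-1}m_{J-1}$. Hence (19) and Lemma 6 give

$$\hat Z_{t_{J-1},k}\,\bar w_k\asymp\kappa_{J-1}m_{J-1},\qquad\hat Z_{t_{J-1},k}\,\frac1N\sum_i(Dg_k)(x_k^i)\asymp z^p\kappa_{J-1}m_{J-1}.$$

All total weights up to time $k$ are therefore positive. Taking the ratio gives $\hat e_k\asymp z^p\asymp\Delta_k$.

It remains to bound the right side of (22). In general $L_*\le k$, $r_j\ge ck^{-1/p}$ and $s_j\le C$. Thus $\kappa_*\ge ck^{-m/p}$, which gives the first sample size.

Now let $\delta_t=\delta t^{-\alpha}$, with $b=2\alpha p/(p+2)\le1$. The bounds

$$V(t,t+L)\le L\delta_t^2,\qquad V(t,t+\lceil t^b\rceil)\ge ct^{-2b/p}$$

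show that $t_{j+1}-t_j\asymp t_j^b$ for every $j$. Hence $t_{j+1}\le Ct_j$, and $s_j\asymp r_j\asymp t_j^{-b/p}$ for $j<J$. Also $z\ge ct_J^{-b/p}$. It follows that $\kappa_*\ge c$ and $L_*\le Ck^b$, which gives the second sample size. ∎
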